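\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Homeo}{Homeo}

\title{Diversity Without Geometry: Classifying the Ambiguities\\ of Nonlinear Mixture Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent components of a nonlinear mixture are often identified by prescribing a structure for the observed features, such as sparsity, additivity, or gradients that fill a weighted $L_1$ ball. We determine which structures work when the features are numerous and diverse. Call the features \emph{diverse} if their closure is preserved by monotone reparameterizations of the individual components. We prove that such a mixture is identifiable, up to permutation and element-wise maps, \emph{if and only if} none of the $d(d-1)$ elementary linear shears preserves that closure. In general, the shears that preserve it define a preorder, and each component is identified exactly up to mixing with its ancestors. The result needs no independence, auxiliary variables or differentiability, and the learner is not told what structure the features have. If the components play symmetric roles, then every structure that is not invariant under all diffeomorphisms identifies them. The proof rests on a structure theorem for the closed groups of homeomorphisms of $\R^d$ that contain the element-wise maps. We also give a rate for one dense model: if each component consistently activates or represses each feature, then $\tilde O(d/\eps)$ diverse random features determine the latent axes to accuracy $\eps$.
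\end{abstract}

\section{Introduction}

In \emph{nonlinear mixture model identification} (NMMI), one observes
\begin{equation}\label{eq:model}
x=f(s),\qquad s\in\cS\subseteq\R^d,\qquad x\in\R^m,
\end{equation}
where both the injective map $f$ and the distribution of $s$ are unknown. The goal is to recover the latent components $s_1,\dots,s_d$ from the features $x_i=f_i(s)$, up to permutation and invertible element-wise maps. Further assumptions are needed, because $f\circ h^{-1}$ and $h(s)$ generate the same data for every invertible $h$. Independence of the components is not enough \cite{hp99}.

One remedy is side information \cite{hst19,kkmh20}. Another is to restrict how the features depend on $s$. Identifiability has been proved for sparse dependence \cite{moran22,znz22,brady23}, additive dependence \cite{lach23}, and interactions of low order \cite{brady25}. Nguyen and Fu \cite{dica} proposed \emph{diverse influence component analysis} (DICA), which is aimed at the regime $m\gg d$ and allows dense Jacobians. Their condition has two ingredients. One is a \emph{shape}: the gradients $\nabla f_i(s)$ lie in a weighted $L_1$ ball. The other is \emph{diversity}: the gradients are spread widely enough to reveal that ball.

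\medskip\noindent\textbf{Open Question.}
DICA suggests that many diverse features should reveal the latent components. How much does the prescribed shape matter? For linear polytopic models the answer is known: a polytope supports identification exactly when its linear symmetries are signed permutations \cite{te21}. In the nonlinear case the competing explanations form an infinite-dimensional group, and each structure has needed its own proof and learning criterion. We ask which structures make a diverse nonlinear mixture identifiable, which ambiguities the other structures leave, and whether the learner needs to know the structure at all.

\medskip\noindent\textbf{Contributions.}
We answer these questions for features whose response curves are diverse.
\begin{enumerate}
\item A single criterion, which uses no knowledge of the structure, recovers a preorder on the components and recovers each component up to its ancestors. This remaining ambiguity is unavoidable. The preorder is determined by $d(d-1)$ linear shears, so if no shear is an ambiguity, then no entangling nonlinear map is either (Theorem~\ref{thm:main}).
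\item If the components play symmetric roles, identifiability is all or nothing (Corollary~\ref{cor:all}). With or without this symmetry, bounded oscillation along the latent axes suffices (Corollary~\ref{cor:osc}).
\item If the structure is known and invariant under sign flips, then reconstruction within the class suffices against differentiable changes of coordinates. Here diversity is only needed locally (Theorem~\ref{thm:known}).
\item The general criterion is consistent as $m\to\infty$ (Theorem~\ref{thm:cons}). For dense mixtures whose influences have fixed but unknown signs, we prove an error bound of order $\tilde O(d/m)$, with optimal dependence on $m$ up to a logarithm (Theorem~\ref{thm:rate}).
\end{enumerate}

\noindent\textbf{Notation.} See Appendix~\ref{app:prelim}. Throughout, $d\ge2$.

\section{Background}

\noindent\textbf{Structural Assumptions on Features.}
NMMI accepts element-wise ambiguities, so it is natural to use assumptions that do not depend on the scale on which each $s_k$ is measured. Call
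\[
\rho(s)=(\rho_1(s_1),\dots,\rho_d(s_d))
\]
a \emph{warp} if every $\rho_k$ is an increasing homeomorphism of $\R$. Let $G$ be the group of warps. The class of additive functions is preserved by $\varphi\mapsto\varphi\circ\rho$, and so is the class of functions of a given subset of the components. Many classes defined by inequalities are preserved too, such as the functions that are monotone, or unimodal, in each component. Proofs that differentiate $f=\hat f\circ h$ and track vanishing derivatives do not apply to the latter classes, since no derivative has to vanish.

\medskip\noindent\textbf{Sufficiently Diverse Influence.}
The condition of \cite{dica}, called SDI, requires the convex hull of the gradients to lie in a weighted $L_1$ ball and to contain its largest inscribed ellipsoid. This ellipsoid touches all $2^d$ facets, so every facet must contain a gradient. A gradient without zero entries lies on at most one facet. Hence a fully dense Jacobian can satisfy SDI only if $m\ge2^d$, with $2^d$ gradients exactly on the boundary. This is one reason to look for results that do not depend on the ball.

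\section{Proposed Approach: Identification from Response Diversity}

\subsection{Response Diversity}

\noindent\textbf{Motivation.}
We first study the limit of the regime $m\gg d$, with an infinite sequence of continuous features $f_1,f_2,\dots$ on $\cS=\R^d$. Any open box reduces to $\R^d$ by an element-wise map. We assume that $f=(f_1,f_2,\dots)$ is a homeomorphism onto its image $\cX\subset\R^{\mathbb N}$. The distribution of $s$ has full support and is otherwise arbitrary. The \emph{feature family} $\cF$ is the closure of $\{f_1,f_2,\dots\}$ under locally uniform convergence.

\begin{assumption}[Response Diversity]\label{as:rd}
For every feature $f_i$ and every warp $\rho$, we have $f_i\circ\rho\in\cF$.
\end{assumption}

\noindent\textbf{Physical Meaning.}
Whatever rule one feature uses to combine the components, other features use nearly the same rule with different response curves. For example, genes may follow one regulatory logic with different thresholds and saturation levels. Concretely, let
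\begin{equation}\label{eq:random}
x_i=F_i\big(\rho_{i1}(s_1),\dots,\rho_{id}(s_d)\big).
\end{equation}
Here the rules $F_i$ are i.i.d.\ from \emph{any} distribution on continuous functions. The warps $\rho_i$ are i.i.d., independent of the rules, with full support in $G$. An i.i.d.\ sequence is almost surely dense in the support of its law, and here that support is invariant under warps. So Assumption~\ref{as:rd} holds almost surely.

The assumption prescribes no shape. Every nonempty closed class of functions that is invariant under warps is the closure of a sequence satisfying it.

\subsection{Proposed Learning Criterion}

The learner seeks coordinates in which each warped feature resembles some actual feature. Fix a dense sequence $\rho^{(1)},\rho^{(2)},\dots$ in $G$, and let $\dist\le1$ be a metric for locally uniform convergence. For $m\le\infty$, define the \emph{warp gap} of a decoder $\hat f$ by
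\[
\cL_m(\hat f)=\sum_{i\le m}\sum_{n\ge1}2^{-i-n}\inf_{i'\le m}\dist\big(\hat f_i\circ\rho^{(n)},\hat f_{i'}\big).
\]
The criterion is
\begin{equation}\label{eq:crit}
\text{minimize }\ \cL_\infty(\hat f)\quad\text{subject to}\quad \hat g:\cX\to\R^d\text{ is a homeomorphism},\quad \hat f=\hat g^{-1}.
\end{equation}

\noindent\textbf{Identifiability Result.}
For $j\ne k$, let $T_{kj}(s)=s+s_je_k$ be the linear shear that adds $s_j$ to $s_k$. Write
\begin{equation}\label{eq:order}
j\preceq k\quad\Longleftrightarrow\quad j=k\ \text{ or }\ \cF\circ T_{kj}=\cF .
\end{equation}
This relation is a preorder. Let $\An(k)=\{j:j\preceq k\}$ be the set of \emph{ancestors} of $k$.

\begin{theorem}[What Diversity Identifies]\label{thm:main}
Suppose that Assumption~\ref{as:rd} holds.
\begin{enumerate}
\item[(a)] Let $(\hat f,\hat g)$ be any optimal solution of \eqref{eq:crit}, and let $\hat s=\hat g(x)$. There is a permutation $\pi$ that carries $\preceq$ to the preorder of the learned features, such that for every $k$ the vectors
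\[
(\hat s_{\pi(j)})_{j\in\An(k)}\qquad\text{and}\qquad(s_j)_{j\in\An(k)}
\]
are continuous functions of each other.
\item[(b)] Let $v$ be any Lipschitz vector field whose $k$th entry depends only on $s_{\An(k)}$, for every $k$. Let $h$ be a flow map of $v$. Then the mixing function $f\circ h^{-1}$, with components $h(s)$, generates the same data and has the same feature family $\cF$.
\end{enumerate}
In particular, the components are identifiable up to permutation and invertible element-wise maps if and only if $\cF\circ T_{kj}\ne\cF$ for all $j\ne k$.
\end{theorem}

The proof is in Appendix~\ref{app:main} and studies the group of homeomorphisms that preserve $\cF$. First, suppose that one symmetry is the identity near a point $q$ but changes the $k$th coordinate of a point on the $s_j$-line through $q$. From this one symmetry we construct every shear $s\mapsto s+\theta(s_j)e_k$. This is the main step, since the symmetry may be nowhere differentiable. Second, we compute the dimension of the set to which one point can be moved while a neighborhood of another stays fixed. Third, these dimensions are the same in all coordinates, and they force the form in (a).

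\begin{corollary}[All or Nothing]\label{cor:all}
Suppose that Assumption~\ref{as:rd} holds and that $\cF$ is invariant under permutations of the components. Then exactly one of the following holds.
\begin{enumerate}
\item Every solution of \eqref{eq:crit} recovers $s$ up to permutation and invertible element-wise maps.
\item $\cF\circ h=\cF$ for every smooth diffeomorphism $h$ of $\R^d$.
\end{enumerate}
\end{corollary}

In the second case, the family looks the same in every smooth coordinate system. Thus a family that distinguishes the true coordinates from even one smooth alternative distinguishes them from all entangled continuous alternatives.

\begin{corollary}[Bounded Oscillation]\label{cor:osc}
Suppose that Assumption~\ref{as:rd} holds. Suppose also that for all $a<b$, the number of times that $f_i$ crosses $[a,b]$ along each coordinate axis is bounded uniformly in $i$. Then every solution of \eqref{eq:crit} recovers $s$ up to permutation and invertible element-wise maps.
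\end{corollary}

\noindent\textbf{Discussion.}

\emph{(i) Dense mixtures with arbitrary interactions are covered.} Corollary~\ref{cor:osc} applies to features that are monotone or unimodal in each component. It also applies to \eqref{eq:random} when the rules are ReLU networks of bounded size or polynomials of bounded degree. The learner need not know which case holds.

\emph{(ii) The familiar kinds of partial identifiability are the only ones.} The trivial preorder gives element-wise identifiability. An equivalence relation gives block identifiability. A general preorder gives a directed acyclic graph of blocks, each identified up to its ancestors.

\emph{(iii) Every preorder occurs.} Given $\preceq$, let $\cF$ be the union over $k$ of the continuous functions of $s_{\An(k)}$ with values in $[2k,2k+1]$. Then \eqref{eq:order} returns $\preceq$.

\subsection{Learning with a Known Class}

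Criterion \eqref{eq:crit} asks the learned features to be diverse. If the class $\cF$ is known, it is enough that they belong to it. The diversity of the true features can then be weakened to a pointwise condition, in the spirit of SDI.

A \emph{zoom} of $f_i$ at $s$, at scale $t>0$, is a function $u\mapsto\lambda(f_i(s+tu))$, where $\lambda:\R\to\R$ is continuous and $\lambda\circ\cF\subseteq\cF$. The identity is always an admissible $\lambda$.

\begin{assumption}[Local Diversity]\label{as:local}
The class $\cF\subseteq C(\R^d)$ is closed, and invariant under warps and under sign flips of the components. The set $\cS$ is open and convex. The features, finitely or infinitely many, are restrictions to $\cS$ of members of $\cF$. At each $s$ in a dense subset of $\cS$, every member of $\cF$ is a locally uniform limit of zooms of features at scales tending to zero.
\end{assumption}

For families invariant under sign flips, Assumption~\ref{as:rd} implies Assumption~\ref{as:local}. The latter can also hold with finitely many nonsmooth features (Appendix~\ref{app:known}).

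\begin{theorem}[Identifiability from Reconstruction]\label{thm:known}
Suppose that Assumption~\ref{as:local} holds, and define $\preceq$ by \eqref{eq:order}. Let $\hat s=h(s)$, where $h$ is a $C^1$ diffeomorphism of $\cS$ onto an open set. Suppose that $f_i=\hat f_i\circ h$ with $\hat f_i\in\cF$ for all $i$. Then there is a permutation $\pi$ such that each $\hat s_{\pi(k)}$ depends only on $s_{\An(k)}$. If no $T_{kj}$ preserves $\cF$, then $\hat s_{\pi(k)}$ is an invertible function of $s_k$.
\end{theorem}

Sign flips cannot be dropped here. If $\cF$ consists of the functions that are nondecreasing in every component, then $\cF\circ T_{kj}\subsetneq\cF$. Reconstruction then admits entangled solutions, although \eqref{eq:crit} does not.

\subsection{Finitely Many Features}

The general criterion tolerates finite $m$ and inexact reconstruction in the following sense.

\begin{theorem}[Consistency]\label{thm:cons}
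Under Assumption~\ref{as:rd}, $\cL_m(f)\to0$. Consider learners with continuous decoders $\hat f^{(m)}$ and estimates $\hat s=h_m(s)$, where the $h_m$ lie in a compact subset of $\Homeo(\R^d)$. Suppose that
\[
\max_{i\le m}\dist(\hat f^{(m)}_i\circ h_m,f_i)\to0\qquad\text{and}\qquad\cL_m(\hat f^{(m)})\to0 .
\]
Then for every limit point $h$ of $(h_m)$, the estimate $\hat s=h(s)$ and the decoder $f\circ h^{-1}$ satisfy Theorem~\ref{thm:main}(a).
\end{theorem}

The compactness condition holds, for example, if the $h_m$ are uniformly bi-Lipschitz and $h_m(0)$ is bounded.

\medskip\noindent\textbf{Activation and Repression.}
We obtain a rate for a class suggested by the gene regulation example of \cite{dica}. Call a $C^1$ function \emph{sign-consistent} if none of its partial derivatives takes both signs. The signs are unknown, and they may differ between features and between components. Let $\nu$ be the uniform distribution on the pairs $(z,z')\in[-1,1]^d\times[-1,1]^d$ that have the same sign pattern.

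\begin{theorem}[Rate for Sign-Consistent Features]\label{thm:rate}
There are universal constants $c,C>0$ with the following property. Let $\cS=(0,1)^d$, and let $f_1,\dots,f_m$ be i.i.d.\ random $C^1$ functions. Suppose that for each $s\in\cS$ there is $s'\in\cS$ such that the law of $(\nabla f_i(s),\nabla f_i(s'))$ is at least $\kappa\nu$, where $\kappa>0$. Let $\eps,\eta\in(0,1/2)$, $L\ge1$, and
\[
m\ge\frac{C}{\kappa\eps}\Big(d\log\frac{dL}{\eps}+\log\frac1\eta\Big).
\]
Then, with probability at least $1-\eta$, the following holds for every $C^1$ diffeomorphism $h$ of $\cS$ onto an open set and every $C^1$ decoder $\hat f$ on $h(\cS)$. Suppose that for all but $c\kappa\eps m$ indices $i$:
\begin{enumerate}
\item $\nabla f_i$ is $L$-Lipschitz and has norm at most $L$;
\item $\hat f_i$ is sign-consistent, and $\|\nabla(\hat f_i\circ h)-\nabla f_i\|\le c\eps$ on $\cS$.
\end{enumerate}
Then at every $s\in\cS$, each normalized column of $J_h(s)^{-1}$ is within distance $\eps$ of a coordinate axis.
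\end{theorem}

These columns are the learned coordinate directions. By continuity, each stays near the same true axis throughout $\cS$. If at one point the lines they span make pairwise angles larger than $2\arcsin\eps$, then these axes are distinct and define one permutation on all of $\cS$.

If the true features are sign-consistent, the true model satisfies the second condition. So for constant $\kappa$ and $\eps$, and $L$ polynomial in $d$, a fully dense mixture needs only $O(d\log d)$ features for this approximate recovery. Nonlinearity is essential, since the hypothesis asks the strengths of the influences to change between $s$ and $s'$. Appendix~\ref{app:finite} gives an example with $\kappa=1$. In it, with probability at least $1/2$, an exact sign-consistent fit with error at least $1/(5m)$ exists. Exact identification from finitely many smooth features therefore cannot be expected for general classes.

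\section{Related Works}

\noindent\textbf{Structural Identifiability.}
The theorems of \cite{moran22,znz22,brady23,lach23,brady25,dica} each fix one structure. Matthes et al.\ \cite{matthes25} organize several such structures into a hierarchy, with an identifiability theorem for each. Zheng et al.\ \cite{ddl26} study what the support pattern of the Jacobian identifies. These results give exact recovery at finite $m$ for their own structures, and ours do not imply them. Theorem~\ref{thm:main} uses a stronger form of diversity. In exchange, it gives a necessary and sufficient condition for every closed warp-invariant class at once.

\medskip\noindent\textbf{Symmetry and Identifiability.}
That ambiguities are symmetries of the model class is an established idea \cite{te21,ahb22,xb23}. The contribution here is to determine which symmetries are possible. Ambiguities governed by a graph are also known in particular models with actions or interventions \cite{lach24,squires23}.

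\medskip\noindent\textbf{Transformation Groups.}
The linear prototype of our structure theorem is Borevich's description of the subgroups of $\mathrm{GL}_d$ that contain the diagonal matrices \cite{borevich76}. The closest topological result we know is Le Roux's theorem that the volume-preserving homeomorphisms form a maximal closed subgroup \cite{leroux14}. Moving supports by conjugation, and factoring maps into pieces of small support, are classical techniques \cite{epstein70}. Once shears are available, Lemma~\ref{lem:flow} follows the pattern of universality proofs for invertible networks \cite{teshima20,lls23}. The rank argument in Lemma~\ref{lem:semi} comes from control theory \cite{js72}, and that lemma may well be known.

\section{Conclusion}

For mixtures with diverse response curves, nonlinear identifiability is decided by finitely many linear shears. The only possible failures are mixings along a preorder. When the components play symmetric roles, any structure that depends on the coordinates at all identifies them, so no particular Jacobian geometry is needed.

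\medskip\noindent\textbf{Limitations and Future Works.}
Theorem~\ref{thm:main} concerns infinitely many features. Theorem~\ref{thm:cons} gives no rate, and the general criterion may need a very large $m$. We prove a rate only for the sign-consistent class, used as a known class. We do not analyze estimation of the data manifold from samples, and we give no efficient algorithm or experiments. It is also open whether Theorem~\ref{thm:known} holds for all homeomorphisms $h$.

\appendix

\section{Preliminaries}\label{app:prelim}

We write $e_k$ for the standard basis vectors, $s_A=(s_j)_{j\in A}$, and $J_h$ for the Jacobian of $h$. Products of maps are compositions. The spaces $C(\R^d)$ and $\Homeo(\R^d)$ carry the topology of locally uniform convergence. We use three standard facts.
\begin{itemize}
\item Composition is jointly continuous, and inversion is continuous on $\Homeo(\R^d)$ \cite{arens46}. Hence, for closed $\cF$, the set $H(\cF)=\{h\in\Homeo(\R^d):\cF\circ h=\cF\}$ is a closed subgroup.
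\item A nonempty open subset of $\R^a$ has no continuous injection into $\R^b$ when $b<a$ (invariance of domain).
\item For Lipschitz vector fields $v,w$ with flows $\Phi^v,\Phi^w$, we have $(\Phi^v_{t/n}\Phi^w_{t/n})^n\to\Phi^{v+w}_t$. If Lipschitz fields $v_n$ converge locally uniformly to a Lipschitz field $v$, then $\Phi^{v_n}_t\to\Phi^v_t$.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $H$ be any closed subgroup of $\Homeo(\R^d)$ that contains $G$. Write $j\preceq k$ if $j=k$ or $T_{kj}\in H$. For distinct $j,k,l$ we have $T_{kj}T_{jl}T_{kj}^{-1}T_{jl}^{-1}=T_{kl}$, so $\preceq$ is a preorder. Call a set $A$ of indices \emph{ancestral} if $\An(k)\subseteq A$ for all $k\in A$.

\begin{lemma}\label{lem:shear}
Let $j\ne k$, and let $p,q\in\R^d$ differ only in coordinate $j$. Suppose that some $c\in H$ is the identity near $q$ and satisfies $c_k(p)\ne p_k$. Then $H$ contains $s\mapsto s+\theta(s_j)e_k$ for every continuous $\theta$.
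\end{lemma}

\begin{proof}
Conjugating by a translation, we may assume that all coordinates of $p$ and $q$ other than the $j$th vanish. Conjugating $H$ by the reflection of $s_j$ if necessary, we may assume that $p_j<q_j$. This reflection preserves both $G$ and the set of maps in the conclusion.

Fix $r>0$ such that the cubes $p+[-r,r]^d$ and $q+[-r,r]^d$ are disjoint, $|c_k|\ge r$ on the first, and $c$ is the identity on the second. We identify an increasing homeomorphism of $\R$ with the warp that applies it to coordinate $k$.

\emph{Step 1: switching on a warp at a threshold.}
Let $\gamma$ be an increasing homeomorphism of $\R$ that is the identity outside a compact interval $I$. Let $b\in\R$ and $\eps,R>0$. We construct $E\in H$ such that for $s\in[-R,R]^d$:
\begin{enumerate}
\item[(E1)] $E(s)=s$ if $s_j\le b-\eps$, and $E(s)=\gamma(s)$ if $s_j\ge b+\eps$;
\item[(E2)] $E$ changes $s_k$ by at most $|I|+\eps$, and each other coordinate by at most $\eps$.
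\end{enumerate}

Choose a warp $\alpha$ as follows. It leaves coordinate $k$ unchanged. In coordinate $j$, it maps $[-R,b-\eps]$ into $[p_j-r,p_j+r]$ and $[b+\eps,R]$ into $[q_j-r,q_j+r]$. In each other coordinate, it maps $[-R,R]$ into $[-r,r]$. Put $\tilde c=\alpha^{-1}c\alpha$ and
\[
Q=\{s:|s_k|\le r,\ |s_l|\le R\text{ for }l\ne k\}.
\]
On $Q$, we have $|\tilde c_k|\ge r$ where $s_j\le b-\eps$, and $\tilde c$ is the identity where $s_j\ge b+\eps$.

For $0<t<r/2$, let $\beta_t$ be the increasing homeomorphism of $\R$ that maps $I$ affinely onto $[-t,t]$ and has slope $\mu$ outside $I$. Here $\mu\in(0,1)$ is independent of $t$, and so small that $\beta_t([-R,R])\subseteq[-r,r]$. The map $\gamma_t=\beta_t\gamma\beta_t^{-1}$ is the identity outside $[-t,t]$. Set
\[
E=\beta_t^{-1}\,\tilde c^{-1}\gamma_t\,\tilde c\,\beta_t\in H .
\]
Let $s\in[-R,R]^d$, so that $\beta_t(s)\in Q$. If $s_j\le b-\eps$, then $\gamma_t$ fixes $\tilde c\beta_t(s)$, so $E(s)=s$. If $s_j\ge b+\eps$, then $\tilde c$ fixes both $\beta_t(s)$ and $\gamma_t\beta_t(s)$, so $E(s)=\gamma(s)$. This proves (E1).

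As $t\to0$, the map $\tilde c^{-1}\gamma_t\tilde c$ tends to the identity uniformly on $Q$. Choose $t$ so that it moves points of $Q$ by at most $\mu\eps$. Then (E2) follows from
\[
|\beta_t^{-1}(u)-\beta_t^{-1}(u')|\le|I|+|u-u'|/\mu .
\]

\emph{Step 2: factoring the shear into small pieces.}
Fix positive integers $R$ and $N$, and put $\delta=1/N$. We approximate the shear on $[-R,R]^d$. Since translations lie in $G$, we may assume that $\theta(-R)=0$. Choose $-R=y_0<\dots<y_M=R$ such that $\theta$ oscillates by at most $\delta/4$ on each $[y_{l-1},y_l]$. Put $a_l=\theta(y_l)$.

Let $\omega:\R\to[0,1]$ be compactly supported and piecewise linear with integer breakpoints. We require that $\omega=1$ on $[-R,R]$ and $|a_l\omega'|\le1/4$ for all $l$. In \emph{stage $l$}, we pass from $a_{l-1}\omega$ to $a_l\omega$ by updating the values at the nodes of $\delta\mathbb Z$ one at a time, interpolating linearly. Running stages $1,\dots,M$ gives a finite sequence of functions $\chi_0=0,\chi_1,\dots,\chi_n$.

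Every slope of every $\chi_i$ has absolute value at most $1/4+1/4$. Hence $\Gamma_i=\mathrm{id}+\chi_i$ is an increasing homeomorphism and is $3/2$-Lipschitz. Consecutive $\chi_i$ differ only on an interval of length $2\delta$. So $\gamma_i=\Gamma_i\Gamma_{i-1}^{-1}$ is the identity outside an interval of length at most $3\delta$. During stage $l$, the values of $\chi_i$ on $[-R,R]$ lie between $a_{l-1}$ and $a_l$.

\emph{Step 3: composing the switches.}
Choose thresholds $b_1<\dots<b_n$, with those of stage $l$ in $(y_{l-1},y_l)$. Take $\eps<\delta$ so small that the thresholds are more than $3\eps$ from each other and from every $y_l$. Let $E_i$ be given by Step 1 for $\gamma_i,b_i,\eps$, on the cube of half-width $R+\max_l|a_l|+5$.

Apply $E_1,\dots,E_n$ in order to a point $s\in[-R,R]^d$ with $s_j\in[y_{l-1},y_l]$. Let $i$ be the number of thresholds that are at most $s_j-\eps$.
\begin{itemize}
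\item The first $i$ maps act exactly as $\gamma_1,\dots,\gamma_i$. Together they add $\chi_i(s_k)$ to $s_k$, and $|\chi_i(s_k)-\theta(s_j)|\le\delta/4$.
\item The next map, if there is one, changes each coordinate by at most $4\delta$. It leaves coordinate $j$ below $b_{i+1}+2\eps$.
\item All later maps fix the point, because $b_{i+1}+2\eps<b_{i+2}-\eps$.
\end{itemize}
The point stays in the larger cube throughout. So on $[-R,R]^d$, the map $E_n\cdots E_1\in H$ is within $5\delta$ of the shear in every coordinate. Since $R$ and $N$ are arbitrary and $H$ is closed, the shear lies in $H$.
\end{proof}

Say that $p$ is \emph{$k$-free from $q$} if some $c\in H$ is the identity near $q$ and satisfies $c_k(p)\ne p_k$.

\begin{lemma}\label{lem:free}
(i) If $j\preceq k$ and $j\ne k$, then $H$ contains $s\mapsto s+\theta(s_j)e_k$ for every continuous $\theta$.

(ii) If $p_{\An(k)}=q_{\An(k)}$, then $p$ is not $k$-free from $q$.
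\end{lemma}

\begin{proof}
(i) Let $\gamma$ be a warp of coordinate $k$ that moves $0$ and is the identity outside $[-1,1]$. Apply Lemma~\ref{lem:shear} with $c=T_{kj}^{-1}\gamma T_{kj}$, $p=0$ and $q=2e_j$.

(ii) We use induction on the number $n$ of coordinates in which $p$ and $q$ differ. The case $n=0$ is trivial, and the case $n=1$ follows from Lemma~\ref{lem:shear}.

Let $n\ge2$, and suppose that $c$ shows $p$ to be $k$-free from $q$. Obtain $y$ from $q$ by changing one of the differing coordinates to its value in $p$. For small $v$, the map $c$ is the identity near $q+v$. The case $n=1$, applied to $y+v$ and $q+v$, shows that $c$ preserves the $k$th coordinate on a neighborhood $U$ of $y$.

Let $\gamma$ be a warp of coordinate $k$ that moves $y_k=p_k$ and is the identity outside a short closed interval around it. Take this interval so short that it avoids $c_k(p)$ and that $\gamma(c(y))\in c(U)$. Then $c^{-1}\gamma c$ is the identity near $p$, and it changes the $k$th coordinate of $y$. So $y$ is $k$-free from $p$. These two points agree on $\An(k)$ and differ in $n-1$ coordinates, which contradicts the induction hypothesis.
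\end{proof}

\begin{proposition}\label{prop:structure}
Let $h\in\Homeo(\R^d)$, and suppose that $H'=hHh^{-1}$ also contains $G$. Let $\preceq'$ be the preorder of $H'$. Then there is a permutation $\pi$ carrying $\preceq$ to $\preceq'$ such that, for every ancestral $A$ and all $p,q\in\R^d$,
\begin{equation}\label{eq:fibres}
p_A=q_A\quad\Longleftrightarrow\quad h(p)_{\pi(A)}=h(q)_{\pi(A)} .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: an invariant of pairs of points.}
Let $A(p,q)=\{k:p_{\An(k)}=q_{\An(k)}\}$. This is the largest ancestral set on which $p$ and $q$ agree. Define
\[
O(p,q)=\{c(p):c\in H\text{ is the identity near }q\}.
\]
By Lemma~\ref{lem:free}(ii), $O(p,q)$ lies in the affine space $W=\{y:y_{A(p,q)}=p_{A(p,q)}\}$.

It also contains a neighborhood of $p$ in $W$. Indeed, for $k\notin A(p,q)$, choose $j\preceq k$ with $p_j\ne q_j$. Let $\theta$ be Lipschitz, equal to $1$ near $p_j$ and to $0$ near $q_j$. For small $|t|$, the map $s\mapsto s+t\theta(s_j)e_k$ lies in $H$: it is a warp if $j=k$, and otherwise Lemma~\ref{lem:free}(i) applies. It is the identity near $q$ and the translation by $te_k$ near $p$. Composing these maps over all $k\notin A(p,q)$ gives the neighborhood.

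Define $A'$ and $O'$ in the same way for $H'$. Then $h(O(p,q))=O'(h(p),h(q))$. Invariance of domain, applied to $h$ and to $h^{-1}$, gives
\begin{equation}\label{eq:size}
|A'(h(p),h(q))|=|A(p,q)|\qquad\text{for all }p,q .
\end{equation}

\emph{Step 2: matching the ancestral sets.}
Fix an ancestral set $A$, and consider the convex set
\[
P_A=\{(p,q):p_A=q_A,\ p_j<q_j\text{ for all }j\notin A\}.
\]
On $P_A$ we have $A(p,q)=A$. For each $\preceq'$-ancestral set $B$ with $|B|=|A|$, the pairs with $h(p)_B=h(q)_B$ form a relatively closed subset of $P_A$. By \eqref{eq:size}, these finitely many subsets are disjoint and cover $P_A$. Since $P_A$ is connected, one of them is all of $P_A$. Denote the corresponding $B$ by $\tau(A)$.

If $p_A=q_A$, there is a point $y$ such that $(p,y)$ and $(q,y)$ both lie in $P_A$. Hence $h(p)_{\tau(A)}=h(q)_{\tau(A)}$. The same construction for $h^{-1}$ gives a map $\tau'$. Agreement on $A$ now implies agreement on $\tau'\tau(A)$, so $\tau'\tau(A)\subseteq A$. The two sets have the same size, so they are equal. Likewise $\tau\tau'$ is the identity. Therefore
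\[
p_A=q_A\quad\Longleftrightarrow\quad h(p)_{\tau(A)}=h(q)_{\tau(A)} .
\]
In particular, $\tau$ and $\tau^{-1}$ preserve inclusions and sizes, and hence also unions.

\emph{Step 3: the permutation.}
The sets $\An(k)$ are exactly the nonempty ancestral sets that are not unions of smaller ancestral sets. So $\tau(\An(k))=\An'(k')$ for some $k'$. Removing all proper ancestral subsets from $\An(k)$ leaves the class $[k]=\{j:j\preceq k\preceq j\}$. Hence $[k]$ and the $\preceq'$-class of $k'$ have the same size. Let $\pi$ map each class $[k]$ bijectively onto the class of $k'$. Then $\pi$ carries $\preceq$ to $\preceq'$, and $\pi(A)=\tau(A)$ for every ancestral $A$.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $v$ be a Lipschitz vector field such that each $v_k$ depends only on $s_{\An(k)}$. Then all flow maps of $v$ lie in $H$.
\end{lemma}

\begin{proof}
Let $\mathfrak h$ be the set of Lipschitz fields whose flow maps all lie in $H$. By Appendix~\ref{app:prelim}, $\mathfrak h$ is a linear space and contains every Lipschitz field in its closure. It contains $\cos(as_k+b)e_k$, whose flow maps are warps.

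By Lemma~\ref{lem:free}(i), $H$ contains the linear maps that add to $s_k$ any combination of the other ancestors of $k$. Conjugating by these maps shows that $\cos(\ip{w}{s_{\An(k)}}+b)e_k\in\mathfrak h$ whenever $w_k\ne0$. Taking limits extends this to all $w$. By the Stone--Weierstrass theorem, $v_ke_k\in\mathfrak h$. Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity of composition, $\cL_\infty(\hat f)=0$ holds exactly when the closure of $\{\hat f_i\}$ is invariant under $G$. The true model is feasible and has value zero, so every optimal solution has value zero.

Put $h=\hat g\circ f$ and $H=H(\cF)$. The learned feature family is $\cF\circ h^{-1}$, and its symmetry group is $hHh^{-1}$. Both groups contain $G$, so Proposition~\ref{prop:structure} applies. Taking $A=\An(k)$ in \eqref{eq:fibres} proves (a). The functions there are continuous because $h$ and $h^{-1}$ are. Part (b) is Lemma~\ref{lem:flow}.

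If no shear preserves $\cF$, then $\An(k)=\{k\}$ and (a) is element-wise identifiability. Otherwise some $f\circ T_{kj}^{-1}$ is an entangled solution with the same feature family.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The preorder is invariant under all permutations, so it is either trivial or relates all pairs. In the first case, Theorem~\ref{thm:main} gives the first alternative.

In the second case, $H$ contains the flow maps of all Lipschitz fields. Every orientation-preserving smooth diffeomorphism of $\R^d$ is smoothly isotopic to the identity. On any compact set, it therefore agrees with the time-one map of a compactly supported time-dependent field. Such a map is a limit of compositions of autonomous flow maps. So the diffeomorphism lies in $H$. Composing with a transposition of coordinates covers the orientation-reversing case.

The alternatives exclude each other by the last statement of Theorem~\ref{thm:main}.
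\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:osc}]
Suppose that $j\preceq k$ with $j\ne k$. Since $f$ is injective, some feature $\varphi$ has $\varphi(0)\ne\varphi(e_k)$. Choose $a<b$ strictly between these two values. For some $r>0$ and all $|y|\le r$, the values $\varphi(ye_j)$ and $\varphi(ye_j+e_k)$ lie strictly on opposite sides of $[a,b]$.

Let $\theta$ be continuous and alternate $n$ times between $0$ and $1$ on $[-r,r]$. By Lemma~\ref{lem:free}(i), the function $\varphi(s+\theta(s_j)e_k)$ lies in $\cF$. It crosses $[a,b]$ at least $n$ times along the $j$th axis, and so does every feature close enough to it. Since $n$ is arbitrary, this contradicts the hypothesis. So the preorder is trivial.
\end{proof}

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

Reconstruction gives only inclusions $\cF\circ A\subseteq\cF$. The next lemma turns them into equalities. Let $D$ be the group of invertible diagonal matrices, and $\mathfrak d$ the space of all diagonal matrices.

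\begin{lemma}\label{lem:semi}
Every subsemigroup $\Sigma$ of $\mathrm{GL}_d(\R)$ that contains $D$ is a group.
\end{lemma}

\begin{proof}
\emph{Step 1: an algebra.}
Let $V=\sum_{g\in\Sigma}g\mathfrak dg^{-1}$. For $g\in\Sigma$ we have $gVg^{-1}\subseteq V$, and equality follows by dimension. The space $V$ contains $\mathfrak d$ and is normalized by $D$, so it is spanned by matrix units. It is also normalized by $ge^{tX}g^{-1}$ for $g\in\Sigma$ and $X\in\mathfrak d$. Differentiating in $t$ shows that $V$ is closed under commutators. Being spanned by matrix units and containing $\mathfrak d$, it is then an algebra. Let $V^\times$ be its group of invertible elements.

Each $g\in\Sigma$ permutes the $V$-invariant subspaces of $\R^d$. These are coordinate subspaces, so there are finitely many. A positive power of $g$ therefore preserves every $Ve_j$, which means that it lies in $V^\times$. The semialgebraic set $V^\times$ has finitely many components, so a further power $g^n$ lies in its identity component $V^\circ$. It suffices to show that $V^\circ\subseteq\Sigma$, because then $g^{-1}=g^{n-1}g^{-n}\in\Sigma$.

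\emph{Step 2: interior points.}
For $g_1,\dots,g_r\in\Sigma$, put $w_i=g_1\cdots g_i$ and $W=\sum_iw_i\mathfrak dw_i^{-1}\subseteq V$. Choose the sequence so that $\dim W$ is maximal. Appending any $g\in\Sigma$ cannot enlarge $W$, so $W\supseteq w_rVw_r^{-1}=V$. After appending a power of $w_r$, we may assume that $w_r\in V^\times$. The map
\[
(\Delta_1,\dots,\Delta_r)\mapsto g_1\Delta_1\cdots g_r\Delta_r=(w_1\Delta_1w_1^{-1})\cdots(w_r\Delta_rw_r^{-1})\,w_r
\]
sends $D^r$ into $\Sigma\cap V^\times$. Its differential at $(I,\dots,I)$ has image $Ww_r=V$. So the interior $U$ of $\Sigma\cap V^\times$ in $V$ is nonempty. It is a semigroup, and $DUD\subseteq U$.

\emph{Step 3: the identity is an interior point.}
We claim that for any algebra $V\supseteq\mathfrak d$ spanned by matrix units, every nonempty open subsemigroup $U\subseteq V^\times$ with $DUD\subseteq U$ contains $I$. We use induction on $d$. The case $d=1$ is clear.

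Choose $g\in U$ such that $ge_1$ and $g^{-1}e_1$ both have full support in the coordinate subspace $Ve_1$. This is possible because each condition is open and dense in $V^\times$. Then $\Delta ge_1=g^{-1}e_1$ for some $\Delta\in D$, so $g\Delta g\in U$ fixes $e_1$.

The elements of $U$ that fix $e_1$ have the form $\left(\begin{smallmatrix}1&b\\0&B\end{smallmatrix}\right)$. Their blocks $B$ form a semigroup satisfying the hypotheses of the claim in dimension $d-1$. So one such element $u$ has $B=I$. With $\sigma=\mathrm{diag}(-1,1,\dots,1)$ we obtain $I=u\sigma u\sigma\in U$, which proves the claim.

Thus $\Sigma$ contains a symmetric neighborhood of $I$ in $V^\times$, and such a neighborhood generates a subgroup containing $V^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $s$ belong to the dense set in Assumption~\ref{as:local}. Put $z=h(s)$ and $A=J_h(s)^{-1}$. As $t\to0$, the maps $\psi_t(u)=(h^{-1}(z+tu)-s)/t$ converge locally uniformly to $A$.

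Given $\varphi\in\cF$, choose zooms $\varphi_n(u)=\lambda_n(f_{i_n}(s+t_nu))$ that converge to $\varphi$, with $t_n\to0$. On any compact set, for large $n$,
\[
\lambda_n\big(\hat f_{i_n}(z+t_nu)\big)=\varphi_n(\psi_{t_n}(u)).
\]
The left side is a member of $\cF$, and the right side converges to $\varphi(Au)$. Hence $\cF\circ A\subseteq\cF$.

The invertible matrices with this property form a semigroup that contains $D$. By Lemma~\ref{lem:semi}, $J_h(s)\in H(\cF)$. By continuity, this holds at every $s\in\cS$.

Apply Proposition~\ref{prop:structure} to the linear map $J_h(s)$. It gives a permutation $\pi_s$ such that $J_h(s)$ maps $\{v:v_B=0\}$ onto $\{v:v_{\pi_s(B)}=0\}$ for every ancestral $B$. Since $J_h$ is continuous and $\cS$ is connected, the set $\pi_s(B)$ does not depend on $s$. So one permutation $\pi$ works everywhere, and $\partial h_{\pi(k)}/\partial s_j=0$ for $j\notin\An(k)$. Since $\cS$ is convex, $h_{\pi(k)}$ depends only on $s_{\An(k)}$. If the preorder is trivial, then $h_{\pi(k)}$ is a function of $s_k$ with nonvanishing derivative on an interval, and is therefore invertible.
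\end{proof}

\noindent\textbf{Local Diversity with Finitely Many Features.}
For $\sigma\in\{\pm1\}^d$, let $\cF_\sigma$ be the closed cone of continuous functions that are nondecreasing in each $\sigma_ks_k$. Let $\cF=\bigcup_\sigma\cF_\sigma$. Fix a point $s$, a function $\varphi\in\cF_\sigma$ and an integer $n$. Consider the members of $\cF_\sigma$ that have a zoom at $s$ within $1/n$ of $\varphi$, with scale below $1/n$ and increasing affine $\lambda$.

This set is open in $\cF_\sigma$. It is also dense. First approximate a given function by one that is constant near $s$, by collapsing a short interval in each coordinate. Then add a small positive multiple of $\varphi((\cdot-s)/t)$, truncated at a high level, with $t$ small. By Baire's theorem, some member of $\cF_\sigma$ has every $\varphi\in\cF_\sigma$ as a limit of zooms at every rational point. One such feature for each $\sigma$ gives Assumption~\ref{as:local}. Adding $d$ independent linear features makes the mixture injective.

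\section{Proofs of Theorems \ref{thm:cons} and \ref{thm:rate}}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Each infimum in $\cL_m(f)$ tends to zero by Assumption~\ref{as:rd}. Dominated convergence gives $\cL_m(f)\to0$.

Pass to a subsequence with $h_m\to h$, and fix $i$ and $n$. The reconstruction condition gives $\hat f_i^{(m)}\to f_ih^{-1}$. Since $\cL_m(\hat f^{(m)})\to0$, there are indices $i_m\le m$ with $\hat f^{(m)}_{i_m}\to f_ih^{-1}\rho^{(n)}$. Compose with $h_m$ and use the reconstruction condition again. This gives $f_{i_m}\to f_ih^{-1}\rho^{(n)}h$, so the limit lies in $\cF$. Hence $\cL_\infty(f\circ h^{-1})=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

For a unit vector $v$, let $\delta(v)$ be its distance to the nearest coordinate axis.

\begin{lemma}\label{lem:signs}
There is a universal $c_1\in(0,1)$ such that for all unit vectors $v,v'$,
\[
\nu\big(\ip zv\ip{z'}{v'}<0\big)\ge c_1\delta(v).
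\]
\end{lemma}

\begin{proof}
Under $\nu$ we can write $z=(\sigma+u)/2$ and $z'=(\sigma+u')/2$. Here $\sigma$ is uniform on $\{\pm1\}^d$, the vectors $u,u'$ are uniform on $[-1,1]^d$, and all three are independent. Given $\sigma$, the two inner products are independent and almost surely nonzero. The first takes each sign with conditional probability at least $\PP(\ip uv>|\ip\sigma v|\mid\sigma)$. It therefore suffices to bound
\[
P=\PP\big(\ip uv>|\ip\sigma v|\big)
\]
from below. By symmetry, assume that $v_1=\max_k|v_k|$. Then $\delta=\delta(v)$ satisfies $\delta^2=\sum_{k\ge2}v_k^2$.

By the Berry--Esseen theorem, there is a universal $c_0>0$ with the following property. If $v_1<c_0$, then $\PP(|\ip\sigma v|\le1/2)$ and $\PP(\ip uv>1/2)$ are both at least $1/10$. In this case $P\ge1/100$.

Now let $v_1\ge c_0$. Partition the coordinates into blocks. Each coordinate with $v_k^2>v_1^2/4$ is a block by itself. Pack the others into blocks of squared norm at most $v_1^2/2$, all but at most one having squared norm above $v_1^2/4$. There are $n\le4/c_0^2+1$ blocks.

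Each block contributes at most $v_1$ in absolute value to $\ip\sigma v$ with probability at least $1/2$. This is trivial for singletons, and follows from Chebyshev's inequality otherwise. Given the absolute values of the contributions, their signs are independent and uniform. If all the absolute values are at most $v_1$, a greedy choice of signs keeps every partial sum in $[-v_1,v_1]$. So $\PP(|\ip\sigma v|\le v_1)\ge4^{-n}$.

The sum $Y=\sum_{k\ge2}u_kv_k$ is symmetric, with $\mathbb EY^2=\delta^2/3$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley--Zygmund inequality gives $\PP(Y\ge\delta/4)\ge1/10$. Hence
\[
\PP(\ip uv>v_1)\ge\PP(u_1>1-\delta/4)\,\PP(Y\ge\delta/4)\ge\delta/80 .
\]
By independence, $P\ge4^{-n}\delta/80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\tau=c_1\eps/32$, $r=\tau/(4L)$ and $c=c_1/100$. Take $r$-nets of $\cS$ and of the unit sphere. Consider the triples $(\bar s,\bar v,\bar v')$ of net points with $\delta(\bar v)\ge\eps/2$. There are at most $(C'dL/\eps)^{3d}$ of them, for a universal $C'$.

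Let $\bar s'$ be the point paired with $\bar s$ in the hypothesis. Call $i$ a \emph{witness} for the triple if $\ip{\nabla f_i(\bar s)}{\bar v}$ and $\ip{\nabla f_i(\bar s')}{\bar v'}$ have opposite signs and both exceed $\tau$ in absolute value.

Under $\nu$, each of these inner products is log-concave with variance $1/3$, so its density is at most $\sqrt3$. By Lemma~\ref{lem:signs}, each $i$ is a witness with probability at least
\[
\kappa(c_1\eps/2-8\tau)=\kappa c_1\eps/4 .
\]
By Chernoff's bound, a given triple has at least $\kappa c_1\eps m/8$ witnesses, except with probability at most $\exp(-\kappa c_1\eps m/32)$. For large enough $C$, a union bound makes this true for all triples with probability at least $1-\eta$. We work on this event.

Suppose that the normalized $l$th column $v$ of $J_h(s)^{-1}$ has $\delta(v)>\eps$. Let $\bar s$ be a net point nearest to $s$, and let $v'$ be the normalized $l$th column of $J_h(\bar s')^{-1}$. Let $\bar v$ and $\bar v'$ be net points nearest to $v$ and $v'$. Then $\delta(\bar v)\ge\eps/2$. Since $c<c_1/8$, some witness $i$ of this triple satisfies both conditions of the theorem. For this $i$,
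\[
\big|\ip{\nabla(\hat f_i\circ h)(s)}{v}-\ip{\nabla f_i(\bar s)}{\bar v}\big|\le c\eps+2Lr<\tau ,
\]
and the same bound holds at $\bar s'$ with $v'$ and $\bar v'$. So $\ip{\nabla(\hat f_i\circ h)(s)}{v}$ and $\ip{\nabla(\hat f_i\circ h)(\bar s')}{v'}$ have opposite signs. By the chain rule, they are positive multiples of $\partial_l\hat f_i(h(s))$ and $\partial_l\hat f_i(h(\bar s'))$. This contradicts the sign-consistency of $\hat f_i$.
\end{proof}

\noindent\textbf{An Example and a Lower Bound.}
Let $\Phi$ be the standard normal distribution function. Take independent uniform signs $\sigma_{ik}$ and independent standard normal variables $\xi_{ik},\xi'_{ik}$. Set
\[
f_i(s)=\sum_k\sigma_{ik}\int_0^{s_k}\Big(2\Phi\big(|\xi_{ik}\cos2\pi t+\xi'_{ik}\sin2\pi t|\big)-1\Big)\,dt .
\]
These features are sign-consistent. If $|s_k'-s_k|=1/4$ for all $k$, then $(\nabla f_i(s),\nabla f_i(s'))$ has law exactly $\nu$, so $\kappa=1$. With high probability, $L=O(\sqrt d+\sqrt{\log(md)})$ is admissible.

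Fix $s^0\in\cS$. With probability $(1-\frac1{2m})^m\ge\frac12$, we have $|\partial_1f_i(s^0)|>\frac1{2m}$ for all $i$. Almost surely, all partial derivatives at $s^0$ have absolute values in $(0,1)$. These inequalities persist on a compact neighborhood $N$ of $s^0$.

Choose a smooth function $\zeta$ supported in the interior of $N$, with $\zeta(s^0)=0$ and
\[
\partial_1\zeta(s^0)=\max|\partial_1\zeta|=\frac1{4m}.
\]
Shrink its width in the first coordinate and its height by the same factor. This preserves these properties and makes $\zeta$ and its other partial derivatives arbitrarily small. Then $\psi(z)=z+\zeta(z)e_2$ is a diffeomorphism of $\cS$, and every $\hat f_i=f_i\circ\psi$ is sign-consistent. With $h=\psi^{-1}$, reconstruction is exact. The first column of $J_h(s^0)^{-1}$ is $e_1+e_2/(4m)$, and its normalization is at distance at least $1/(5m)$ from every coordinate axis.

\end{document}
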